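# A Short Proof of Finite Termination for Branch and Bound on the Biaffine Matrix Inequality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goh, Safonov and Papavassilopoulos gave a branch and bound algorithm for minimizing the largest eigenvalue of a biaffine symmetric matrix function over a compact hyper-rectangle, and showed that it stops for every tolerance $\epsilon>0$. This paper gives a short, self-contained proof of their theorem. One estimate shows that only long edges are bisected while the tolerance is unmet. Each such bisection then lowers a nonnegative potential by at least one. The argument needs no general convergence theorem, and no estimate of the depth of the search tree or of the shape of the rectangles. It also bounds the number of iterations explicitly, and allows the upper bound on a rectangle to be evaluated at any of its points.

**Key words:** Branch and bound, bilinear matrix inequalities, finite termination, potential function

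## 1. Introduction

This paper concerns the global solution of the Biaffine Matrix Inequality (BMI) problem, to which many robust control synthesis problems reduce [8]. Let $F_{i,j}\in\mathbf R^{m\times m}$ be symmetric, for $0\le i\le n_x$ and $0\le j\le n_y$. For $(x,y)\in\mathbf R^{n_x}\times\mathbf R^{n_y}$, adopt the convention $x_0=y_0=1$ and put

$$F(x,y):=\sum_{i=0}^{n_x}\sum_{j=0}^{n_y}x_iy_jF_{i,j},\qquad \Lambda(x,y):=\bar\lambda\{F(x,y)\},\tag{1}$$

where $\bar\lambda$ denotes the largest eigenvalue. Given a compact hyper-rectangle $Q_0=X\times Y$, the task is to approximate

$$\Lambda^*:=\min_{(x,y)\in Q_0}\Lambda(x,y).\tag{2}$$

The inequality $F(x,y)<0$ has a solution in $Q_0$ exactly when $\Lambda^*<0$. A point of $Q_0$ at which $\Lambda\le\Lambda^*+\epsilon$ is called an *$\epsilon$-global minimum*.

The main theorem of Goh, Safonov and Papavassilopoulos [8, Theorem 4] is that their branch and bound algorithm, which certifies such a point, stops after finitely many iterations for each $\epsilon>0$. Their proof verifies the hypotheses of a general convergence theorem of Horst and Tuy [9, Theorem IV.3]. Direct proofs for algorithms of this kind are also known. They control either the shape of the rectangles or the depth of the search tree, and are reviewed in Section 4.2.

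The proof given here replaces those steps by one identity. Take the volume of a rectangle in suitable units, counting any edge shorter than one as having length one, and call the result $V$. Every bisection that matters halves $V$, and

$$(V/2-1)+(V/2-1)=(V-1)-1 .$$

The sum of $V-1$ over the current rectangles therefore falls by at least one at each such step, and it cannot become negative.

## 2. Preliminaries

Let $n:=n_x+n_y\ge1$. A *rectangle* is a product $Q\subset Q_0$ of $n$ nonempty closed intervals. Its edge lengths, which may be zero, are $\ell_1(Q),\dots,\ell_n(Q)$, and the largest is $\operatorname{size}\{Q\}$.

The spectral norm is written $\|\cdot\|$. For symmetric $A$ and $A'$, the formula $\bar\lambda\{A\}=\max_{v^Tv=1}v^TAv$ gives

$$\bar\lambda\{A\}\le\bar\lambda\{A'\}+\|A-A'\|.\tag{3}$$

Two constants will be used:

$$B:=\max\Big\{1,\ \max_{(x,y)\in Q_0}\|(x,y)\|_\infty\Big\},\qquad C:=2B\sum_{(i,j)\ne(0,0)}\|F_{i,j}\|.\tag{4}$$

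## 3. BMI Branch and Bound

### 3.1. UPPER AND LOWER BOUNDS

The lower bound on a rectangle $Q$ is obtained by letting each monomial in (1) vary independently over its range $I_{i,j}(Q):=\{x_iy_j:(x,y)\in Q\}$:

$$\Phi_L(Q):=\min\Big\{\bar\lambda\Big\{\sum_{i,j}w_{i,j}F_{i,j}\Big\}\ :\ w_{i,j}\in I_{i,j}(Q)\text{ for all }i,j\Big\}.\tag{5}$$

This is exactly the relaxation [8, (20)]. Indeed, $I_{0,0}=\{1\}$, the intervals $I_{i,0}$ and $I_{0,j}$ for $i,j\ge1$ are the factors of $Q$, and each remaining $I_{i,j}$ runs from the least to the greatest of the four products of endpoints.

The upper bound $\Phi_U(Q)$ is the value of $\Lambda$ at *any* chosen point of $Q$. In [8] the point is found by local minimization, which is a special case.

**LEMMA 1.** *For every rectangle $Q$ and every $(x,y)\in Q$,*

$$\Phi_L(Q)\le\Lambda(x,y)\le\Phi_L(Q)+C\operatorname{size}\{Q\}.$$

*Proof.* The choice $w_{i,j}=x_iy_j$ in (5) gives the first inequality. For the second, let $(w_{i,j})$ attain the minimum in (5). Each $w_{i,j}$ equals $x_i'y_j'$ for some $(x',y')\in Q$ depending on $(i,j)$, so

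$$|x_iy_j-w_{i,j}|\le|x_i|\,|y_j-y_j'|+|y_j'|\,|x_i-x_i'|\le2B\operatorname{size}\{Q\}.$$

The difference vanishes for $i=j=0$. Hence $\|F(x,y)-\sum w_{i,j}F_{i,j}\|\le C\operatorname{size}\{Q\}$, and (3) applies. ∎

### 3.2. THE ALGORITHM AND ITS TERMINATION

The following is Algorithm 3 of [8]. Ties may be broken arbitrarily.

**ALGORITHM 1. Branch and Bound for the BMI [8].**

Given $\epsilon>0$, start with $k:=0$, $S_0:=\{Q_0\}$, $L_0:=\Phi_L(Q_0)$ and $U_0:=\Phi_U(Q_0)$.

Repeat {

- R1. Choose $\bar Q_k\in S_k$ with $\Phi_L(\bar Q_k)=L_k$.
- R2. Cut $\bar Q_k$ in half by bisecting a longest edge.
- R3. Evaluate $\Phi_L$ on both halves, and $\Phi_U$ on each half for which $\Phi_L\le U_k$.
- R4. Form $S_{k+1}$ from $S_k$ by replacing $\bar Q_k$ with its halves.
- R5. Let $U_{k+1}$ be the least value of $\Phi_U$ found so far, and let $L_{k+1}:=\min_{Q\in S_{k+1}}\Phi_L(Q)$.
- R6. Optionally, remove from $S_{k+1}$ the rectangles with $\Phi_L>U_{k+1}$.
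- R7. Increase $k$ by one.

} until $U_k-L_k<\epsilon$.

For a rectangle $Q$, define

$$V(Q):=\prod_{r=1}^{n}\max\Big\{1,\ \frac{2C\,\ell_r(Q)}{\epsilon}\Big\}\ \ge 1.\tag{6}$$

**THEOREM 2.** *For every $\epsilon>0$, Algorithm 1 stops after at most $V(Q_0)$ iterations. The bounds satisfy $L_k\le\Lambda^*\le U_k$ throughout, so the point that gives the final $U_k$ is an $\epsilon$-global minimum of $\Lambda$ over $Q_0$.*

*Proof.* Every $U_k$ is a value of $\Lambda$ on $Q_0$, so $U_k\ge\Lambda^*$. Thus a rectangle with $\Phi_L\le\Lambda^*$ has $\Phi_U$ evaluated when it is created, and is never removed in R6. By Lemma 1, this applies to rectangles containing a global minimizer. Every $S_k$ therefore includes one, and $L_k\le\Lambda^*$. It then applies also to the rectangles attaining $L_k$. Hence R1 can be carried out and $U_k\le\Phi_U(\bar Q_k)$. By Lemma 1,

$$U_k-L_k\le\Phi_U(\bar Q_k)-\Phi_L(\bar Q_k)\le C\operatorname{size}\{\bar Q_k\}.\tag{7}$$

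Suppose the stopping test fails for $k=1,\dots,N$, where $N\ge1$. Then $C\operatorname{size}\{\bar Q_k\}\ge\epsilon$ for these $k$ by (7), and also for $k=0$ because $\bar Q_0\supset\bar Q_1$. The factor of $V(\bar Q_k)$ belonging to the bisected edge is thus at least $2$, so each half has $V=V(\bar Q_k)/2$. Consequently, for $k=0,\dots,N$, Step R4 lowers the potential

$$P_k:=\sum_{Q\in S_k}\big(V(Q)-1\big)$$

by exactly one, while R6 only deletes nonnegative terms. It follows that

$$0\le P_{N+1}\le P_0-(N+1)=V(Q_0)-N-2 .$$

So iteration $N+1$ takes place only if $N+1<V(Q_0)$. Since $V(Q_0)\ge1$ also allows for the first iteration, the theorem follows. ∎

### 3.3. CONVERGENCE OF THE BOUNDS

The proof in [8] also yields convergence of $U_k$ and $L_k$ when $\epsilon=0$. This follows from Theorem 2, with a rate.

**COROLLARY 3.** *If Algorithm 1 is run without its stopping test, then for all $k\ge1$,*

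$$L_k\le\Lambda^*\le U_k,\qquad U_k-L_k\le\frac{2C\operatorname{size}\{Q_0\}}{(k+1)^{1/n}}.$$

*Proof.* The first pair of inequalities was proved without using the test. The ranges $I_{i,j}(Q)$ shrink with $Q$, so $L_k$ is nondecreasing, and $U_k$ is nonincreasing by definition. Fix $k\ge1$ and put $\epsilon:=U_k-L_k$, which may be assumed positive. With this tolerance, the same run fails its first $k$ tests. Theorem 2 gives

$$1<k+1\le\max\{1,\ 2C\operatorname{size}\{Q_0\}/\epsilon\}^n,$$

which rearranges to the claim. ∎

## 4. Discussion

### 4.1. FURTHER REMARKS ON THEOREM 2

Assumption 1 of [8] requires $\Phi_U(Q)$ to be no larger than the value of $\Lambda$ at the point supplied by the relaxation. It is unnecessary here, because Lemma 1 holds at every point of $Q$. In particular, Theorem 2 covers the shortcut of [8, Section 5.3], in which a half inherits its parent's upper bound if it contains the point that produced that bound.

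The BMI structure enters only through Lemma 1. Consider any continuous objective with valid lower and upper bounds on rectangles, and suppose that, for some $\delta>0$, $\operatorname{size}\{Q\}<\delta$ implies $\Phi_U(Q)-\Phi_L(Q)<\epsilon$. The same termination proof then applies, with $1/\delta$ in place of $C/\epsilon$ in (6). It therefore covers all bounds satisfying conditions C1 and C2 of [8].

The iteration bound is exponential in $n$ and can be very pessimistic. For the example of [8, Section 7], with $\epsilon=0.005$, it exceeds $10^{10}$, whereas 24 iterations are reported there.

### 4.2. OTHER CONVERGENCE PROOFS

Three earlier lines of argument are relevant.

- The proof in [8] establishes C1 and C2 through a proposition, a lemma and a theorem. It then argues that nested rectangles shrink, checks that the bounding is consistent and the selection bound improving, and leaves the convergence to [9].
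- Balakrishnan, Boyd and Balemi [1] give a direct proof by volume; see also [2]. After many iterations some rectangle has small volume. A separate estimate of the ratio of longest to shortest edge shows that it has small size, and one then goes back to the iteration at which its parent was selected.
- The closest argument is the standard one that sufficiently small rectangles are never split. One bounds the number of bisections needed to make a rectangle that small, and then the number of nodes in a tree of that depth. For termination results and worst-case counts in this spirit, see [5, 6, 11].

The first inequality in (7), and its consequence that small rectangles are not split, belong to this earlier work. Lemma 1 is a first-order estimate of the kind familiar from interval analysis [10], and its use of eigenvalue perturbation follows [8, Theorem 3]. Proving termination and counting steps by a decreasing quantity are classical techniques [7, 12]. Counting the cells of a subdivision by a measure underlies both [1] and continuous amortization [3, 4]. The order $\epsilon^{-n}$ is the usual one for first-order bounds.

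The simplification offered here is the truncated volume (6) and its use as a potential. Ordinary volume can be small because a rectangle is thin, which is why [1] needs a shape estimate. By contrast, $V\ge1$ holds by definition, even for degenerate rectangles. The count can then be checked on a single bisection, with no need to show that repeated bisection makes rectangles small.

## 5. Summary and Conclusion

Finite termination of the BMI branch and bound algorithm of [8], on any compact hyper-rectangle and for any positive tolerance, follows from one estimate on the relaxation and one decreasing potential. The same argument certifies the output, bounds the number of iterations, and gives a rate of convergence for the upper and lower bounds.
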